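\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\N{{\mathbb N}}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\renewcommand\P{{\mathbb P}}
\newcommand\W{{\mathrm W}}
\newcommand\one{{\mathbf 1}}
\newcommand\dist{\operatorname{dist}}

\title{\textbf{On optimal matching under an isoperimetric inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M.~Ledoux and J.-X.~Zhu proved that the expected cost $\W_p^p$ between the standard Gaussian measure on $\R^d$, $d\geq 3$, and the empirical measure of a sample of size $n$ is of order $n^{-p/d}$ for every $1\leq p<d$. Moment conditions give this rate only for $p<\frac d2$. We show that the extension past $\frac d2$ fails for laws which only share the Gaussian isoperimetric inequality, and we find the rate that replaces it. For $d\geq2$, the supremum of $\E(\W_p^p(\nu_n,\nu))$ over the laws $\nu$ on $\R^d$ with Cheeger constant at least $1$ is of order
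$$
n^{-\frac{p^2}{pd+2p-d}}\quad\text{if }\ \tfrac d2<p<d,
\qquad\qquad
n^{-\frac p{d+1}}\quad\text{if }\ d<p<d+1 .
$$
A single absolutely continuous law, which is a $1$-Lipschitz image of the infinite-dimensional Gaussian measure, attains these rates up to powers of $\log n$. The lower bounds are built on Whitney's curve of critical points. The upper bounds use a dual transportation inequality and, for $p>d$, the max-flow min-cut theorem.
\end{abstract}

\section{Introduction and main results}\label{sec.1}

For $p\geq1$ and probability measures $\nu,\nu'$ on $\R^d$ with finite $p$-th moments, the Kantorovich metric $\W_p$ is given by
$$
\W_p^p(\nu',\nu)\,=\,\inf_\pi\int_{\R^d\times\R^d}|x-y|^p\,d\pi(x,y),
$$
where $\pi$ ranges over the couplings of $\nu'$ and $\nu$ and $|\cdot|$ is the Euclidean norm. If $X_1,\ldots,X_n$ are independent with law $\nu$, write $\nu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. We study how slowly $\E(\W_p^p(\nu_n,\nu))$ can decay when $\nu$ satisfies an isoperimetric inequality.

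In what follows $d\geq2$. The letters $c,C$ stand for positive constants depending only on $p$ and $d$. We write $A\lesssim B$ for $A\leq CB$, and $A\approx B$ when $B\lesssim A$ as well. The integer $n$ is larger than some $n_0(p,d)$.

We first recall what is known. By \cite{DSS13} and \cite[Theorem~1]{FG15}, there is $q=q(p,d)<\infty$ such that every law with $\int|x|^qd\nu\leq1$ satisfies
\begin{equation}\label{eq.fg}
\E\big(\W_p^p(\nu_n,\nu)\big)\,\lesssim\,
\begin{cases}
n^{-p/d}&\text{if }\ 1\leq p<\frac d2,\\
n^{-1/2}\log n&\text{if }\ p=\frac d2,\\
n^{-1/2}&\text{if }\ p>\frac d2 .
\end{cases}
\end{equation}
Two-point laws show that the last line cannot be improved. For the standard Gaussian measure $\mu$ on $\R^d$, Ledoux and Zhu \cite{LZ21}, building on \cite{AST19,L17}, went below $n^{-1/2}$ and obtained
\begin{equation}\label{eq.lz}
\E\big(\W_p^p(\mu_n,\mu)\big)\,\approx\,n^{-p/d},\qquad 1\leq p<d,\quad d\geq3 .
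\end{equation}
Caglioti, Goldman, Pieroni and Trevisan \cite{CGPT24} later found the order for all $p$ and $d$, for a class of radial laws containing $\mu$. Up to logarithmic factors, the Gaussian rate is $n^{-\min(p/d,1)}$.

The proof of \eqref{eq.lz} combines two kinds of tools. The spectral gap and hypercontractivity follow from the Gaussian isoperimetric inequality and are shared by many laws. The Riesz transform bounds and the Mehler kernel estimates are more specific. Isoperimetry is also the usual quantitative way to exclude the disconnected supports responsible for the rate $n^{-1/2}$. It is therefore natural to ask how much of \eqref{eq.lz} it implies by itself.

Say that $\nu$ has Cheeger constant at least $h>0$ if
\begin{equation}\label{eq.cheeger}
h\int_{\R^d}|f-M|\,d\nu\,\leq\,\int_{\R^d}|\nabla f|\,d\nu
\end{equation}
for every locally Lipschitz $f$ and every median $M$ of $f$, where $|\nabla f|(x)=\limsup_{y\to x}\frac{|f(y)-f(x)|}{|y-x|}$. Equivalently (cf.~\cite{BH97}), the boundary measure of every Borel set $A$ is at least $h\min(\nu(A),1-\nu(A))$. On the real line, the criterion of Bobkov and Ledoux \cite{BL19} shows that \eqref{eq.cheeger} implies the Gaussian rate $n^{-p/2}$ for all $1\leq p<2$. In higher dimension the answer is different. Set
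\begin{equation}\label{eq.gamma}
\gamma\,=\,\gamma(p,d)\,=\,
\begin{cases}
\ \dfrac pd&\text{if }\ 1\leq p\leq\frac d2,\\[3mm]
\ \dfrac{p^2}{pd+2p-d}&\text{if }\ \frac d2\leq p\leq d,\\[3mm]
\ \dfrac p{d+1}&\text{if }\ d\leq p\leq d+1,\\[3mm]
\ 1&\text{if }\ p\geq d+1 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm.main}
Let $d\geq2$ and $p\geq1$. Let $\mathcal R_n$ be the supremum of $\E(\W_p^p(\nu_n,\nu))$ over all probability measures $\nu$ on $\R^d$ with Cheeger constant at least $1$. If $p<d+1$ and $p\notin\{\frac d2,d\}$, then
$$
\mathcal R_n\,\approx\,n^{-\gamma(p,d)} .
$$
If $p=\frac d2$ or $p\geq d+1$, then $1\lesssim n^\gamma\,\mathcal R_n\lesssim(\log n)^C$. If $p=d$, then $(\log n)^{-2d}\lesssim n^\gamma\,\mathcal R_n\lesssim1$.
\end{theorem}

For Cheeger constant $h$, the bounds are multiplied by $h^{-p}$. Note that
$$
\tfrac12\,<\,\gamma(p,d)\,<\,\min\big(\tfrac pd,1\big)\qquad\text{whenever }\ \tfrac d2<p<d+1 .
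$$
Thus, for $p>\frac d2$, Cheeger's inequality always improves on $n^{-1/2}$, without any regularity assumption on $\nu$. On the other hand, there is no $p\in(\frac d2,d)$ for which it yields \eqref{eq.lz}.

The laws that give the lower bounds in Theorem~\ref{thm.main} are singular and depend on $n$. The next statement removes both features at the price of logarithms, and shows that the full Gaussian isoperimetric inequality gives no better exponent. Let $\Phi$ be the standard normal distribution function, and let $A_t$ be the closed $t$-neighborhood of a set $A$.

\begin{theorem}\label{thm.example}
For every $d\geq2$ there is an absolutely continuous probability measure $\nu$ on $\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] It is the image of the standard Gaussian measure on $\R^{\N}$ by a map $F$ such that $|F(\omega)-F(\omega')|\leq\|\omega-\omega'\|_{\ell^2}$. In particular, $\nu(A_t)\geq\Phi(\Phi^{-1}(\nu(A))+t)$ for all Borel sets $A$ and all $t>0$.
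\item[(ii)] For every $p\geq1$ and all large $n$,
$$
(\log n)^{-C}\,n^{-\gamma(p,d)}\,\leq\,\E\big(\W_p^p(\nu_n,\nu)\big)\,\leq\,(\log n)^{C}\,n^{-\gamma(p,d)} .
$$
\end{enumerate}
\end{theorem}

For the quadratic cost, and up to logarithms, this law has rate $n^{-2/3}$ in the plane and $n^{-4/7}$ in $\R^3$. The Gaussian rates are $n^{-1}$ and $n^{-2/3}$. By contrast, a Lipschitz image of the $d$-dimensional Gaussian measure inherits the upper bound in \eqref{eq.lz}. We do not determine the powers of $\log n$ left open in Theorem~\ref{thm.main}, and we do not claim that the density in Theorem~\ref{thm.example} is bounded.

Here is an informal explanation of \eqref{eq.gamma}. Spread $\nu$ over $N$ curves of unit length issued from one point, each of which ends coiled in its own cube of side $N^{-1/d}$. Sampling changes the mass of a curve by a proportion $\delta=\sqrt{N/n}$. Sliding the excess along the curves costs $\delta^p$, and making it jump to a neighboring cube costs $\delta N^{-p/d}$. Equating the two gives the second line of \eqref{eq.gamma}. The difficulty is to coil the curves so that small jumps between turns offer no shortcut. For $p<d$ this is possible, for the same reason that Whitney's function \cite{W35} can be nonconstant on an arc of critical points. For $p>d$ the turns have to stay at distance $\delta$ from each other. This requires $N\delta^{d-1}\lesssim1$ and gives the third line.

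The upper bounds follow the plan of \cite{AST19,L17,LZ21}, that is, a regularization followed by a dual estimate. The position-dependent regularization time of \cite{LZ21} is replaced by a stopping-time family of dyadic cubes. For $p>d$, we convert \eqref{eq.cheeger} into a system of random paths on these cubes, so that the contributions of different sample points cancel along the way.

Section~\ref{sec.2} records consequences of Cheeger's inequality and constructs the cubes, and Section~\ref{sec.3} contains the dual estimate. The upper bounds are proved in Sections~\ref{sec.4} and~\ref{sec.5}. Section~\ref{sec.6} constructs the curves and completes the proof of Theorem~\ref{thm.main}. Theorem~\ref{thm.example} is proved in Section~\ref{sec.7}.

\section{Consequences of Cheeger's inequality}\label{sec.2}

In Sections~\ref{sec.2} to~\ref{sec.5}, the law $\nu$ satisfies \eqref{eq.cheeger} with $h=1$. After a translation, $0$ is a median of every coordinate. Apply \eqref{eq.cheeger} to $\mathrm{sgn}(f-M)|f-M|^q$ and use H\"older's inequality, truncating $f$ first if necessary. This gives the classical bound
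\begin{equation}\label{eq.poincare}
\|f-M\|_{\mathrm L^q(\nu)}\,\leq\,q\,\big\||\nabla f|\big\|_{\mathrm L^q(\nu)},\qquad q\geq1 .
\end{equation}
In particular each coordinate has $\mathrm L^q$-norm at most $q$, whence
\begin{equation}\label{eq.tail}
\nu(|x|>R)\,\lesssim\,e^{-cR},\qquad R\geq0 .
\end{equation}
The upper bounds of Theorem~\ref{thm.main} for $p\leq\frac d2$ now follow from \eqref{eq.fg}. Until the end of Section~\ref{sec.5} we assume $p>\frac d2$, so that $p>1$, and we set $p'=\frac p{p-1}$.

Let $\Lambda\approx\log n$ be a power of $2$, let $K=[-\Lambda,\Lambda]^d$, and let $\Pi$ be the nearest point projection onto $K$. By \eqref{eq.tail}, we can choose $\Lambda$ so that $\int|x-\Pi x|^pd\nu\leq\frac1n$. This quantity bounds the cost of projecting $\nu$, and also the expected cost of projecting $\nu_n$. The projection preserves \eqref{eq.cheeger} and the medians. We may therefore assume that $\nu$ is supported in $K$.

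We shall use the following consequence of Bernstein's inequality. If $\xi_1,\ldots,\xi_n$ are independent copies of $\xi$, with $|\xi|\leq6$ and $\E(\xi^2)\leq v$, then
\begin{equation}\label{eq.bernstein}
\Big\|\frac1n\sum_{i=1}^n\xi_i-\E(\xi)\Big\|_p\,\lesssim\,\sqrt{\frac vn}+\frac1n\, .
\end{equation}

Let $a$ be equal to $1$ or to $2p'$. For a closed dyadic subcube $Q$ of $K$, denote by $r_Q$ its side, by $x_Q$ its center, and by $kQ$ the concentric cube of side $kr_Q$. Put
$$
m_Q\,=\,\frac1{n\,r_Q^a}\, .
$$
Starting from $K$, split a cube $Q$ into its $2^d$ children as long as $\nu(3Q)\geq m_Q$. The cube $K$ is split, and the process stops since $m_Q>1$ for small cubes. The final cubes are called \emph{cells}. They tile $K$, and we assign each point of $K$ to one cell containing it by a fixed Borel rule. The triple of the parent of $Q$ lies in $7Q$, so every cell satisfies
\begin{equation}\label{eq.cells}
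\nu(3Q)\,<\,m_Q,\qquad\nu(7Q)\,\geq\,2^{-a}m_Q .
\end{equation}
Sums over $Q$ below are sums over cells.

\begin{lemma}\label{lem.cells}
The sides of two cells that touch differ by a factor at most $2$. Moreover $\nu=\sum_Q\nu_Q$, where $\nu_Q$ is a positive measure supported in $7Q$ with total mass $\approx m_Q$.
\end{lemma}

\begin{proof}
Suppose that $Q$ touches $Q'$ and $r_Q\geq4r_{Q'}$. The parent $Q''$ of $Q'$ then satisfies $3Q''\subset3Q$. Hence $\nu(3Q)\geq m_{Q''}\geq m_Q$, contrary to \eqref{eq.cells}.

For the second claim, go through the cells in order of nonincreasing side. At the cell $Q$, remove from what is left of $\nu$ a piece of mass $\varepsilon m_Q$ supported in $7Q$. For each $k\geq0$, at most $C_d$ cells $Q'$ of side $2^kr_Q$ have $7Q'\cap7Q\neq\emptyset$. So the mass previously removed from $7Q$ is at most $C_d\,\varepsilon\sum_{k\geq0}2^{-ka}m_Q\leq2C_d\,\varepsilon m_Q$. By \eqref{eq.cells}, every step is possible with $\varepsilon=2^{-a}/(2C_d+1)$. Finally, add to the piece of $Q$ the part of the remainder assigned to $Q$, whose mass is at most $m_Q$.
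\end{proof}

There are at most $(2\Lambda)^d$ cells with $r_Q>1$, and for them $m_Q\leq\frac1n$. Together with Lemma~\ref{lem.cells} and \eqref{eq.tail}, this gives
\begin{equation}\label{eq.celltail}
\sum_Qm_Q\,\lesssim\,1,\qquad\sum_{|x_Q|>R}m_Q\,\lesssim\,e^{-cR}+\frac{\Lambda^d}n\,,\quad R\geq0 .
\end{equation}

\begin{lemma}\label{lem.count}
Let $w_Q\geq0$ be weights such that $w_Q\leq\frac1n$ when $r_Q>1$, and such that, for all dyadic $t\leq1$ and all $R\geq1$,
\begin{equation}\label{eq.weights}
\sum_{r_Q=t}w_Q\,\lesssim\,\min\Big(1,\ \frac{R^d}{n\,t^{d+a}}+e^{-cR}+\frac{\Lambda^d}n\Big).
\end{equation}
Then, for $q>0$ depending only on $p$ and $d$,
$$
\sum_Qw_Q\big(r_Q^q+r_Q^{2q}\big)\,\lesssim\,
\begin{cases}
n^{-q/(d+a)}&\text{if }\ q<d+a,\\
(\log n)^C/n&\text{if }\ q\geq d+a .
\end{cases}
$$
The weights $w_Q=m_Q$ satisfy these assumptions.
\end{lemma}

\begin{proof}
The cells with $r_Q>1$ and the term $\Lambda^d/n$ contribute at most $(\log n)^C/n$. Set $t_0=n^{-1/(d+a)}$. The sides $t\leq t_0$ contribute $\lesssim t_0^q$. For $t_0<t\leq1$, take $R=C\log(2t/t_0)$ with $C$ large. What is left is then at most a constant times
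$$
t_0^q\sum_{t_0<t\leq1}(t/t_0)^{q-d-a}\log^d(2t/t_0),
$$
the sum being over dyadic $t$. Both bounds follow. For the last assertion, use \eqref{eq.celltail} and the fact that at most $C(R/t)^d$ cells of side $t$ have $|x_Q|\leq R$.
\end{proof}

\section{Mass transportation bounds}\label{sec.3}

The next proposition takes the place of the negative Sobolev bound used in \cite{L17,LZ21} (see also \cite{P18}). It does not require one measure to have a density with respect to the other.

\begin{proposition}\label{prop.dual}
Let $p>1$ and let $\nu,\nu'$ be probability measures on $K$. There are a $1$-Lipschitz function $\rho\geq0$ and a function $u$ on $\R^d$ such that
\begin{equation}\label{eq.u}
|u(x)-u(x')|\,\leq\,|x-x'|\,\big(\rho(x)+|x-x'|\big)^{p-1},\qquad x,x'\in\R^d,
\end{equation}
and
\begin{equation}\label{eq.dual}
\W_p^p(\nu',\nu)+\int\rho^p\,d\nu\,\lesssim\,\int u\,d(\nu'-\nu).
\end{equation}
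\end{proposition}

\begin{proof}
We first pass to $\bar\nu=\frac12(\nu+\nu')$, a known device (cf.~\cite{GHO21}). By convexity, $\W_p(\nu',\bar\nu)\leq2^{-1/p}\,\W_p(\nu',\nu)$. The triangle inequality then gives $\W_p(\nu',\nu)\lesssim\W_p(\bar\nu,\nu)$.

By Kantorovich duality \cite[Theorem~5.10]{V09}, there is a continuous $\varphi$ on $K$ such that
$$
\W_p^p(\bar\nu,\nu)=\int\psi\,d\bar\nu-\int\varphi\,d\nu,\qquad\text{where }\ \psi(x)=\min_{z\in K}\big[\varphi(z)+|x-z|^p\big].
$$
For $x\in\R^d$ define
$$
v(x)=\min_{z\in K}\big[\varphi(z)+2|x-z|^p\big],\qquad
\rho(x)=\min_{y\in K}\big[(\varphi-\psi)(y)^{1/p}+|x-y|\big].
$$
On $K$ we have $\psi\leq v\leq\varphi$ and $\rho^p\leq\varphi-\psi$. Since $\bar\nu\geq\frac12\nu$,
\begin{align*}
\W_p^p(\bar\nu,\nu)&\,=\,\int v\,d(\bar\nu-\nu)-\int(v-\psi)\,d\bar\nu-\int(\varphi-v)\,d\nu\\
&\,\leq\,\frac12\int v\,d(\nu'-\nu)-\frac12\int\rho^p\,d\nu .
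\end{align*}

It remains to check \eqref{eq.u} for a multiple of $v$. Let $z$ attain the minimum defining $v(x)$. For every $y\in K$,
$$
2|x-z|^p\,\leq\,\varphi(y)-\varphi(z)+2|x-y|^p\,\leq\,(\varphi-\psi)(y)+|y-z|^p+2|x-y|^p .
$$
As $|y-z|^p\leq\frac32|x-z|^p+C|x-y|^p$, it follows that $|x-z|\lesssim\rho(x)$. Therefore
$$
v(x')-v(x)\,\leq\,2|x'-z|^p-2|x-z|^p\,\leq\,C|x-x'|\big(\rho(x)+|x-x'|\big)^{p-1}.
$$
Since $\rho$ is $1$-Lipschitz, the same bound holds for $v(x)-v(x')$ with a larger $C$. Take $u=v/C$.
\end{proof}

We always subtract a constant from $u$ so that it has median $0$ under $\nu$. By \eqref{eq.u}, $|\nabla u|\leq\rho^{p-1}$, and so \eqref{eq.poincare} yields
\begin{equation}\label{eq.upoincare}
\int|u|^{p'}d\nu\,\lesssim\,\int\rho^p\,d\nu .
\end{equation}
If $\nu'=f\nu$, Young's inequality in \eqref{eq.dual} now gives
\begin{equation}\label{eq.density}
\W_p^p(f\nu,\nu)\,\lesssim\,\int|f-1|^p\,d\nu .
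\end{equation}
This consequence is not new. It also follows from the negative Sobolev bound, and for $p=2$ it is the transport-chi-square inequality studied in \cite{J12,Liu19}.

\section{The case $\frac d2<p\leq d$}\label{sec.4}

Take $a=2p'$, so that $(nm_Q)^{-1/2}=r_Q^{p'}$. Let $\bar m_Q\approx m_Q$ be the mass of $\nu_Q$. Generate each sample point by drawing a cell $Q$ with probability $\bar m_Q$, and then a point with law $\nu_Q/\bar m_Q$. Let $n_Q$ be the number of times that $Q$ is drawn, and set
$$
\widetilde\nu\,=\,\sum_Q\frac{n_Q}{n\bar m_Q}\,\nu_Q .
$$

Condition on the cells drawn. Use the convexity of $\W_p^p$, and apply the last line of \eqref{eq.fg}, which holds for all sample sizes, in each cube $7Q$ after rescaling. We get
$$
\E\big(\W_p^p(\nu_n,\widetilde\nu)\big)\,\lesssim\,\sum_Qr_Q^p\,\frac{\E(\sqrt{n_Q})}n\,\lesssim\,\sum_Qr_Q^p\sqrt{\frac{m_Q}n}\,=\,\sum_Qm_Q\,r_Q^{p+p'} .
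$$
The densities $d\nu_Q/d\nu$ add up to $1$. Hence \eqref{eq.density}, Jensen's inequality and \eqref{eq.bernstein} give
$$
\E\big(\W_p^p(\widetilde\nu,\nu)\big)\,\lesssim\,\sum_Q\bar m_Q\,\E\Big(\Big|\frac{n_Q}{n\bar m_Q}-1\Big|^p\Big)\,\lesssim\,\sum_Qm_Q\big(r_Q^{pp'}+r_Q^{2pp'}\big).
$$
Now $pp'=p+p'<d+2p'$. By Lemma~\ref{lem.count} with $q=pp'$ and the triangle inequality,
$$
\E\big(\W_p^p(\nu_n,\nu)\big)\,\lesssim\,n^{-\frac{pp'}{d+2p'}}\,=\,n^{-\frac{p^2}{pd+2p-d}} .
$$
This is the upper bound of Theorem~\ref{thm.main} for $\frac d2<p\leq d$.

\section{The case $p>d$}\label{sec.5}

In this range the exponent $\frac{p^2}{pd+2p-d}$ is no longer the right one, and we use \eqref{eq.cheeger} itself and not only \eqref{eq.poincare}. Take $a=1$ and put
$$
m_Q=\frac1{nr_Q}\,,\qquad b_Q=\frac1{nr_Q^2}\,,\qquad c_Q=m_Q+b_Q .
$$
Join two cells by an edge when they touch. For $e=\{Q,Q'\}$ set $c_e=c_Q+c_{Q'}$. By Lemma~\ref{lem.cells}, this graph has bounded degree and $c_e\approx c_Q$. Let $\mathcal H$ be the set of cells meeting the median hyperplane $\{x_1=0\}$. These closed cubes cover the connected set $K\cap\{x_1=0\}$, so they span a connected subgraph.

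Let $X$ have law $\nu$ and let $V$ be its cell. By \eqref{eq.cells}, $\P(V=Q)\leq m_Q$. We shall lead $V$ to $\mathcal H$ along paths that do not overload any edge. The link between isoperimetry and flows is classical for graphs and Markov chains (cf.~\cite{S92}).

\begin{lemma}\label{lem.paths}
On an extension of the probability space, there is a random path in the graph from $V$ to a cell $T\in\mathcal H$ with the following properties.
\begin{enumerate}
\item[(a)] Every edge $e$ is crossed at most three times, and the probability that it is crossed is at most $4c_e$.
\item[(b)] Either $T$ is constant, or $M_Q:=\P(T=Q)$ is at least $b_Q$ whenever it is positive.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that, for every set $\mathcal A$ of cells disjoint from $\mathcal H$,
\begin{equation}\label{eq.cut}
\P(V\in\mathcal A)\,\leq\,2\sum_{e\text{ leaving }\mathcal A}c_e .
\end{equation}
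Cells of $\mathcal A$ on opposite sides of the hyperplane do not touch, so we may assume that $\mathcal A$ is nonempty and lies on one side. Let $U$ be the union of its cells, and let $\mathcal B$ be the set of the other cells that touch $U$. On $K$, set
$$
f\,=\,\one_U\,\min_{Q\in\mathcal B}\,\min\Big(1,\frac{2\dist(\cdot,Q)}{r_Q}\Big),
$$
and extend $f$ to $\R^d$ as $f\circ\Pi$. The minimum vanishes on the boundary of $U$ relative to $K$, so $f$ is Lipschitz. On $K$,
$$
f\,\geq\,\one_U-\sum_{Q\in\mathcal B}\one_{3Q},\qquad|\nabla f|\,\leq\,\sum_{Q\in\mathcal B}\frac2{r_Q}\,\one_{3Q}.
$$
Moreover $f$ vanishes on a closed half-space bounded by $\{x_1=0\}$, so $0$ is a median of $f$. By \eqref{eq.cheeger} and \eqref{eq.cells}, $\nu(U)\leq\sum_{Q\in\mathcal B}(m_Q+2b_Q)$, which implies \eqref{eq.cut}.

By \eqref{eq.cut} and the max-flow min-cut theorem \cite{FF62}, some flow carries the masses $\P(V=Q)$ to $\mathcal H$ with load at most $2c_e$ on each edge $e$. Remove its cycles and decompose it into paths. This gives a random self-avoiding path from $V$ to $\mathcal H$ which crosses $e$ with probability at most $2c_e$.

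To obtain (b), we prolong the paths. Fix a spanning tree of $\mathcal H$, rooted at a cell $Q_0\in\mathcal H$ of largest side, and proceed from the leaves to the root. If the paths currently ending at $Q\neq Q_0$ have total probability at least $b_Q$, they stop there. Otherwise they are all prolonged to the parent of $Q$ in the tree. Suppose finally that the paths ending at $Q_0$ have probability less than $b_{Q_0}$, and that other paths have stopped at some cell. In that case, prolong the former along the tree to that cell. Now (b) holds. A path has gained at most two crossings of an edge $e$. Since $b_{Q_0}\leq b_Q$ for $Q\in\mathcal H$, the probability of crossing $e$ has increased by at most $2c_e$.
\end{proof}

Orient each edge $e$ arbitrarily, from $Q$ to $Q'$ say. Let $\sigma_e$ be the algebraic number of crossings of $e$ by the path, and write $\nabla_eu=u(x_Q)-u(x_{Q'})$. For any continuous function $u$, with $\Delta=u(X)-u(x_V)$,
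$$
u(X)\,=\,\Delta+\sum_e\sigma_e\nabla_eu+u(x_T).
$$
Subtracting the conditional expectation given $T$ removes the last term:
\begin{equation}\label{eq.telescope}
u(X)\,=\,\E\big(u(X)\,|\,T\big)+\big[\Delta-\E(\Delta\,|\,T)\big]+\sum_e\big[\sigma_e-\E(\sigma_e\,|\,T)\big]\nabla_eu .
\end{equation}

Take $n$ independent copies of $X$ together with its path, and denote by $\langle\,\cdot\,\rangle_n$ the average over these copies. Define
\begin{gather*}
\zeta_Q\,=\,\big\langle\one_{\{T=Q\}}\big\rangle_n-M_Q,\\
Z_Q\,=\,\big\langle\one_{\{V=Q\}}+\P(V=Q\,|\,T)\big\rangle_n+\sum_{e\ni Q}\big|\big\langle\sigma_e-\E(\sigma_e\,|\,T)\big\rangle_n\big| .
\end{gather*}
These variables do not involve $u$. The variable $\sigma_e-\E(\sigma_e\,|\,T)$ is centered and bounded by $6$, and its variance is at most $36c_e$. Since $\sqrt{b_Q/n}=m_Q$ and $\frac1n=m_Qr_Q$, we obtain from \eqref{eq.bernstein} that
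\begin{equation}\label{eq.z}
\|Z_Q\|_p\,\lesssim\,m_Q+\sqrt{\frac{c_Q}n}+\frac1n\,\lesssim\,m_Q(1+r_Q).
\end{equation}

The cube $7Q$ contains the centers of the neighbors of $Q$. Averaging \eqref{eq.telescope} therefore gives, simultaneously for all $u$,
$$
\int u\,d(\nu_n-\nu)\,\leq\,\sum_{M_Q>0}\zeta_Q\,u_Q+\sum_QZ_Q\operatorname*{osc}_{7Q}u,
$$
where $u_Q$ is the mean of $u$ under the law of $X$ given $T=Q$.

Apply this to the functions $u,\rho$ of Proposition~\ref{prop.dual} for $\nu'=\nu_n$. Put $\rho_Q=\min_{7Q}\rho$. By \eqref{eq.u}, the oscillation of $u$ on $7Q$ is $\lesssim r_Q\rho_Q^{p-1}+r_Q^p$. For $\varepsilon>0$, Young's inequality gives
$$
|\zeta_Qu_Q|\leq\varepsilon M_Q|u_Q|^{p'}+C_\varepsilon M_Q^{1-p}|\zeta_Q|^p,\qquad
Z_Qr_Q\rho_Q^{p-1}\leq\varepsilon m_Q\rho_Q^p+C_\varepsilon r_Q^pm_Q^{1-p}Z_Q^p .
$$
By Jensen's inequality and \eqref{eq.upoincare}, $\sum_QM_Q|u_Q|^{p'}\lesssim\int\rho^pd\nu$. By Lemma~\ref{lem.cells}, $\sum_Qm_Q\rho_Q^p\lesssim\int\rho^pd\nu$. For small $\varepsilon$, these two sums are absorbed by the left-hand side of \eqref{eq.dual}. We are left with
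\begin{equation}\label{eq.twoterms}
\W_p^p(\nu_n,\nu)\,\lesssim\,\sum_Qr_Q^p\big(Z_Q+m_Q^{1-p}Z_Q^p\big)+\sum_{M_Q>0}M_Q^{1-p}|\zeta_Q|^p .
\end{equation}

\medskip
\noindent\textbf{The first sum in \eqref{eq.twoterms}.}
By \eqref{eq.z}, its expectation is $\lesssim\sum_Qm_Q(r_Q^p+r_Q^{2p})$, to which Lemma~\ref{lem.count} applies with $q=p$.

\medskip
\noindent\textbf{The second sum in \eqref{eq.twoterms}.}
It vanishes if $T$ is constant. Otherwise, set $w_Q=b_Q\one_{\{M_Q>0\}}$, so that $w_Q\leq M_Q$ by (b). By \eqref{eq.bernstein}, and because $p>2$,
$$
M_Q^{1-p}\,\E\big(|\zeta_Q|^p\big)\,\lesssim\,M_Q^{1-\frac p2}n^{-\frac p2}+M_Q^{1-p}n^{-p}\,\leq\,w_Q\big(r_Q^p+r_Q^{2p}\big)
$$
whenever $M_Q>0$. We check that Lemma~\ref{lem.count} applies to these weights too. Their sum is at most $1$, and $w_Q\leq\frac1n$ if $r_Q>1$. At most $C(R/t)^{d-1}$ cells of $\mathcal H$ have side $t\leq1$ and $|x_Q|\leq R$. Thus
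$$
\sum_{r_Q=t}w_Q\,\lesssim\,\frac{R^{d-1}}{n\,t^{d+1}}+\P\big(|x_T|>R\big).
$$
To bound the last term, follow $\theta(x)=\min(1,(|x|-R+1)_+)$ along the path. The increment $\nabla_e\theta$ vanishes unless an endpoint $Q$ of $e$ has $|x_Q|>R-1$. In that case $c_e|\nabla_e\theta|\lesssim c_Q\min(1,r_Q)\leq2m_Q$. By (a) and \eqref{eq.celltail},
$$
\P\big(|x_T|>R\big)\,\leq\,\E\big(\theta(x_V)\big)+12\sum_ec_e|\nabla_e\theta|\,\lesssim\sum_{|x_Q|>R-1}m_Q\,\lesssim\,e^{-cR}+\frac{\Lambda^d}n\, .
$$
This proves \eqref{eq.weights}.

\medskip
Consequently $\E(\W_p^p(\nu_n,\nu))$ is $\lesssim n^{-p/(d+1)}$ for $d<p<d+1$, and $\lesssim(\log n)^C/n$ for $p\geq d+1$. All the upper bounds of Theorem~\ref{thm.main} are proved.

\section{Lower bounds}\label{sec.6}

From now on $p\geq1$ is arbitrary. For an integer $k\geq1$, let $N=N_k=3^{kd(d-1)}$ and
$$
\Theta\,=\,
\begin{cases}
N^{p/d}&\text{if }\ p<d,\\
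N(\log N)^{2d}&\text{if }\ p=d,\\
N^{(p-1)/(d-1)}&\text{if }\ p>d .
\end{cases}
$$
In all cases $\Theta\geq N^{p/d}$. The following construction is a finite and quantitative version of Whitney's \cite{W35}. It uses Peano's folding, with summable gaps as in Osgood's arcs of positive area \cite{O03}.

\begin{proposition}\label{prop.curves}
There are $1$-Lipschitz curves $\Gamma_1,\ldots,\Gamma_N:[0,\infty)\to[0,1]^d$, starting at $0$ and constant on $[1,\infty)$, with the following property. Let $E$ be the union of their ranges and of $\R^d\setminus(0,1)^d$. For each $j$, there is $\psi_j:E\to[0,1]$ which equals $1$ at $\Gamma_j(1)$, vanishes on the other curves and outside $(0,1)^d$, and satisfies
\begin{equation}\label{eq.modulus}
|\psi_j(x)-\psi_j(y)|\,\lesssim\,|x-y|+\Theta\,|x-y|^p,\qquad x,y\in E .
\end{equation}
The curves and the functions do not depend on $p$.
\end{proposition}

\begin{proof}
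\emph{Folding.} Let $m=kd$. For $0\leq i<m$, put
$$
\varepsilon_i=\min(i+1,m-i)^{-2},\qquad g_i=\varepsilon_i\,3^{i/d},
$$
so that $\sum_i\varepsilon_i\leq4$. We construct polygonal arcs $P_0,\ldots,P_m$. The arc $P_i$ lies in a box $\prod_l[0,a_l]$ and joins $0$ to the opposite corner. It carries a function $\psi$ which increases, not strictly, from $0$ to $3^i$. The arc $P_0$ is the diagonal of $[0,1]^d$, with $\psi(x)=x_1$.

Given $P_i$, let $s\in\{1,\ldots,d\}$ be congruent to $i+1$ modulo $d$, and let $e_s$ be the $s$-th basis vector. Let $S$ be the symmetry of the box that replaces $x_l$ by $a_l-x_l$ for every $l\neq s$. Consider the three copies
$$
P_i,\qquad SP_i+(a_s+g_i)e_s,\qquad P_i+2(a_s+g_i)e_s .
$$
Each of the last two starts at the end of the preceding one shifted by $g_ie_s$. Joining them by these two segments gives $P_{i+1}$. On the copies, take the transported function $\psi$ plus $0$, $3^i$ and $2\cdot3^i$ respectively. On each of the two segments, give $\psi$ the common value that it has at the endpoints.

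One step changes the side $a_s$ into $3a_s+2g_i$, and the length $L$ of the arc into $3L+2g_i$. Each direction is used $k$ times. It follows that the sides of the box of $P_m$ are at most $3^k(1+2\sum_i\varepsilon_i)\leq9\cdot3^k$, and that the length of $P_m$ is at most $(\sqrt d+3)3^m$.

\emph{Absence of shortcuts.} We claim that any $x,y\in P_i$ satisfy one of the following:
\begin{itemize}
\item $|\psi(x)-\psi(y)|\leq|x-y|$;
\item for some $l<i$, $\ |x-y|\geq g_l$ and $|\psi(x)-\psi(y)|\leq3^{l+1}$.
\end{itemize}
This is clear for $P_0$. Let $x,y\in P_{i+1}$. If $|x-y|\geq g_i$, the second alternative holds with $l=i$. If not, comparing $s$-th coordinates shows that $x$ and $y$ belong to the union of one copy and of the segments adjacent to it. The nearest point projection onto the box of that copy sends these segments to endpoints of the copy. It preserves $\psi$ and does not increase distances, so the induction hypothesis applies. The claim is proved.

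On $P_m$ we thus have $|\psi(x)-\psi(y)|\leq|x-y|+B|x-y|^p$, where
$$
B\,=\,3\max_{i<m}\ \varepsilon_i^{-p}\,3^{i(1-p/d)}\,\lesssim\,
\begin{cases}
3^{m(1-p/d)}&\text{if }\ p<d,\\
m^{2d}&\text{if }\ p=d,\\
1&\text{if }\ p>d .
\end{cases}
$$
Divide both the arc and the values of $\psi$ by $3^m$. We obtain an arc $P$ of bounded length in $[0,9r]^d$, where $r=3^{k-m}=N^{-1/d}$. It carries a function that goes from $0$ to $1$. This function satisfies \eqref{eq.modulus} on $P$, because $N=3^{m(d-1)}$ and hence $3^{m(p-1)}B\lesssim\Theta$.

\emph{Layout.} Divide $[0,11]^d$ into $N$ blocks $z_j+[0,11r]^d$. Let $z_j'=z_j+(r,\ldots,r)$. The $j$-th curve goes from $0$ to $z_j$ by a shortest path along edges of blocks, then straight to $z_j'$, and then follows $z_j'+P$. Let $\psi_j$ be the translate of $\psi$ on $z_j'+P$, and $0$ elsewhere.

It is enough to check \eqref{eq.modulus} for $x\in z_j'+P$. If $y$ lies on this arc or on the segment $[z_j,z_j']$, project $y$ onto $z_j'+[0,9r]^d$ as above. Any other point $y$ of the curves, or of the complement of $(0,11)^d$, lies outside the interior of the $j$-th block. Then $|x-y|\geq r$, and so $\Theta|x-y|^p\geq1$.

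Finally, shrink the whole figure by a factor depending only on $d$, so that it fits in $[0,1]^d$ and the curves have length at most $1$. Parametrize each curve by arclength, and let it stay at its endpoint afterwards.
\end{proof}

The next lemma turns the curves into a lower bound. It allows for a perturbation, which will be needed in Section~\ref{sec.7}.

\begin{lemma}\label{lem.lower}
Let $0<\kappa\leq1$ and $\eta\geq0$. Let $X$ be a random point of $E$ such that, for every $j$,
$$
\P\big(\psi_j(X)=1\big)\geq\frac\kappa N\,,\qquad\P\big(\psi_j(X)\neq0\big)\leq\frac1N\, .
$$
Let $\nu$ be the law of a random vector $Y$ with finite $p$-th moment such that $|Y-X|\leq\eta+\frac14\dist(X,[0,1]^d)$. Then, for $n\geq N$ and $\delta=\kappa^{3/2}\sqrt{N/n}$,
$$
\E\big(\W_p^p(\nu_n,\nu)\big)+\eta^p\,\gtrsim\,\min\Big(\delta^p,\frac\delta\Theta\Big).
$$
\end{lemma}

\begin{proof}
Let $(X_i,Y_i)$, $i\leq n$, be independent copies of $(X,Y)$, with $\nu_n$ the empirical measure of the $Y_i$. Set $S_j=\sum_i[\psi_j(X_i)-\E(\psi_j(X))]$. The variance of $\psi_j(X)$ lies between $\frac\kappa{2N}$ and $\frac1N$. Hence $\E(S_j^2)\geq\frac{\kappa n}{2N}$ and $\E(S_j^4)\leq4(\frac nN)^2$. By H\"older's inequality,
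$$
\E\big(|S_j|\big)\,\geq\,\frac{\E(S_j^2)^{3/2}}{\E(S_j^4)^{1/2}}\,\gtrsim\,\kappa^{3/2}\sqrt{\frac nN}\, .
$$

Let $\psi=\sum_j\mathrm{sgn}(S_j)\psi_j$. At each point at most one $\psi_j$ is nonzero, so $\psi$ also satisfies \eqref{eq.modulus}. Let $(x,y)$ and $(x',y')$ be two values of $(X,Y)$ with $\psi(x)\neq\psi(x')$. One of $x,x'$ lies in $[0,1]^d$, so
$$
|x-x'|\,\leq\,|y-y'|+2\eta+\tfrac14|x-x'| .
$$
In all cases, therefore,
$$
|\psi(x)-\psi(x')|\,\lesssim\,\big(|y-y'|+\eta\big)+\Theta\big(|y-y'|+\eta\big)^p .
$$
By the gluing lemma, an optimal coupling of $\nu_n$ and $\nu$ lifts to a coupling of the empirical measure of the pairs with the law of $(X,Y)$. Integrating the last inequality against it gives
$$
\frac1n\sum_j|S_j|\,\lesssim\,D+\Theta D^p,\qquad\text{where }\ D=\W_p(\nu_n,\nu)+\eta .
$$
After taking expectations, $\delta\lesssim\E(D^p)^{1/p}+\Theta\,\E(D^p)$, and the lemma follows.
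\end{proof}

We can now complete the proof of Theorem~\ref{thm.main}. Let $J$ be uniform on $\{1,\ldots,N\}$, let $\tau$ be independent of $J$ and uniform on $[0,2]$, and let $\nu$ be the law of $X=\Gamma_J(\tau)$. For locally Lipschitz $f$,
$$
\int|f-f(0)|\,d\nu\,\leq\,\frac1N\sum_{j=1}^N\int_0^2|\nabla f|\big(\Gamma_j(t)\big)\,dt\,=\,2\int|\nabla f|\,d\nu .
$$
Medians minimize the mean absolute deviation, so the law of $X/2$ has Cheeger constant at least $1$. Lemma~\ref{lem.lower} applies with $Y=X$, $\kappa=\frac12$ and $\eta=0$.

For $p<d+1$, let $N$ be the largest $N_k$ not exceeding $n^\alpha$, where
\begin{equation}\label{eq.alpha}
\alpha\,=\,
\begin{cases}
1&\text{if }\ p\leq\frac d2,\\[1mm]
\frac{d(p-1)}{pd+2p-d}&\text{if }\ \frac d2<p\leq d,\\[1mm]
\frac{d-1}{d+1}&\text{if }\ d<p<d+1 .
\end{cases}
\end{equation}
In the first case, $\delta\approx1$ and $\Theta\approx n^{p/d}$. In the other two, $\delta^p\approx\delta/\Theta\approx n^{-\gamma}$, except that $\delta/\Theta$ has an additional factor $(\log n)^{-2d}$ when $p=d$. This gives the stated lower bounds.

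For $p\geq d+1$, take the standard exponential law on a half-line, which satisfies \eqref{eq.cheeger} with $h=1$. With probability at least $\frac14$, no sample point lies beyond $\log n$. The mass $\frac1{en}$ lying beyond $1+\log n$ must then move by at least $1$. Hence $\mathcal R_n\gtrsim\frac1n$, and Theorem~\ref{thm.main} is proved.

\section{Lower bound for a Lipschitz image of the Gaussian measure}\label{sec.7}

To prove Theorem~\ref{thm.example}, we place small copies of all the preceding systems of curves along a line, and let Gaussian variables choose a point on them. Write $\Gamma_{k,j}$, $j\leq N_k$, for the curves of Proposition~\ref{prop.curves}.

\medskip
\noindent\textbf{Construction.}
Let $\lambda_k=\frac1{6k^2}$. Starting from $0$ and moving to the right, lay down open intervals $I_1,I_2,\ldots$, where $I_k$ has length $4\lambda_k$ and is followed by a gap of length $2\lambda_k$. They all lie in $[0,2]$. The function $\theta(t)=\int_0^t\one_{\{s\notin\bigcup_kI_k\}}\,ds$ takes a constant value $\theta_k$ on $I_k$, and $\theta_{k+1}-\theta_k=2\lambda_k$. The cubes
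$$
U_k\,=\,\theta_ke_1+\lambda_k[0,1]^d
$$
are therefore disjoint. Their interiors do not meet the axis $\R e_1$.

Let $\omega_0,\omega_1,\ldots$ be independent standard normal variables. Cut $\R$, up to two points, into three open intervals of Gaussian measure $\frac13$. Require that $\omega_0\in I_k$, and prescribe which of the three intervals contains each of $\omega_1,\ldots,\omega_{kd(d-1)}$. This defines cylinder sets $\Omega_{k,j}$, $j\leq N_k$, each of probability at most $1/N_k$. They are disjoint as $k$ and $j$ vary. For $\omega\in\Omega_{k,j}$, let $\tau(\omega)$ be the $\ell^2$-distance from $\omega$ to the complement of $\Omega_{k,j}$. Then
\begin{equation}\label{eq.kappa}
\P\big(\Omega_{k,j}\cap\{\tau\geq\lambda_k\}\big)\,\gtrsim\,\lambda_k\big(\tfrac13-\lambda_k\big)^{kd(d-1)}\,\gtrsim\,\frac{\lambda_k}{N_k}\, .
\end{equation}
Define
$$
X\,=\,\theta(\omega_0)\,e_1+\sum_{k,j}\one_{\Omega_{k,j}}(\omega)\,\lambda_k\,\Gamma_{k,j}\Big(\frac{\tau(\omega)}{\lambda_k}\Big).
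$$
Each term of the sum is a $1$-Lipschitz function of $\omega$, because $\Gamma_{k,j}(0)=0$. At most one of them is nonzero at a given $\omega$. Thus $X$ is $3$-Lipschitz.

To obtain a density, let $G$ be a standard Gaussian vector in $\R^d$ independent of $\omega$, and set
$$
\sigma(x)=\min\Big(1,\ \inf_k\big[e^{-N_k}+\tfrac14\dist(x,U_k)\big]\Big),\qquad
Z=\frac G{1+|G|}\,,\qquad Y=X+\sigma(X)Z .
$$
The function $\sigma$ is $\frac14$-Lipschitz. It vanishes only at the point where the cubes $U_k$ accumulate, and $X$ takes this value with probability $0$. Since $Z$ has a density, so does $Y$. Moreover $Y$ is a $5$-Lipschitz function of $(\omega,G)$.

Let $\nu$ be the law of $Y/5$. It is a $1$-Lipschitz image of the standard Gaussian measure on $\R^{\N}$. The Gaussian isoperimetric theorem \cite{B75,ST74} states that if a Borel subset of $\R^{\N}$ has measure $\Phi(s)$, then its sum with the $\ell^2$-ball of radius $t$ has inner measure at least $\Phi(s+t)$. Applied to preimages, it gives (i). In particular $\nu$ has Cheeger constant at least $\sqrt{2/\pi}$, and the upper bound in (ii) follows from Theorem~\ref{thm.main}.

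\medskip
\noindent\textbf{The lower bound for $p<d+1$.}
Fix $k$, and apply the map $x\mapsto(x-\theta_ke_1)/\lambda_k$ to both $X$ and $Y$. On $\Omega_{k,j}$, the image of $X$ lies on $\Gamma_{k,j}$, and it equals $\Gamma_{k,j}(1)$ when $\tau\geq\lambda_k$. Outside $\bigcup_j\Omega_{k,j}$, it does not belong to $(0,1)^d$. By \eqref{eq.kappa}, Lemma~\ref{lem.lower} applies with $\kappa\approx\lambda_k$ and $\eta=e^{-N_k}/\lambda_k$. Scaling back, we get for $n\geq N_k$
$$
\E\big(\W_p^p(\nu_n,\nu)\big)+e^{-pN_k}\,\gtrsim\,\lambda_k^p\,\min\Big(\delta^p,\frac\delta\Theta\Big),\qquad\delta=\lambda_k^{3/2}\sqrt{\frac{N_k}n}\, .
$$
Choose $k$ as in \eqref{eq.alpha}, so that $N_k\approx n^\alpha$ and $\lambda_k\approx(\log n)^{-2}$. The right-hand side is then at least $(\log n)^{-C}n^{-\gamma}$. Since $\alpha>0$, the term $e^{-pN_k}$ is negligible.

\medskip
\noindent\textbf{The lower bound for $p\geq d+1$.}
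We have $X\cdot e_1\geq\min(\omega_0,0)$, and $Y=\omega_0e_1+Z$ when $\omega_0\leq-4$. Hence, for $t\geq6$, the event $\{Y\cdot e_1<-t\}$ coincides with $\{\omega_0+Z\cdot e_1<-t\}$. Choose $t\approx\sqrt{\log n}$ so that this event has probability $\frac1n$. Conditioning on $Z$ and using the usual Gaussian tail estimates gives $\P(Y\cdot e_1<-t-\frac1t)\gtrsim\frac1n$. With probability at least $\frac14$, none of $n$ independent copies of $Y$ has its first coordinate below $-t$. It follows that
$$
\E\big(\W_p^p(\nu_n,\nu)\big)\,\gtrsim\,\frac1{n\,t^p}\,\approx\,\frac1{n(\log n)^{p/2}}\, .
$$
This proves Theorem~\ref{thm.example}.

\end{document}
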